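\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\renewcommand{\labelenumi}{\alph{enumi})}
\newcommand{\E}{\operatorname{E}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bhat}{\widehat{\boldsymbol{\beta}}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bt}{\boldsymbol{t}}
\newcommand{\bG}{\boldsymbol{G}}
\newcommand{\bzero}{\boldsymbol{0}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Pn}{\mathcal{P}_n}

\title{The optimal asymptotic efficiency in Rayleigh regression\\
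with bright speckled outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Outlying pixels in a Synthetic Aperture Radar image are also affected by
speckle, so their intensity may be modelled as exponential with a wrong
mean. This paper determines the price of robustness against such outliers
in Rayleigh regression, for independent observations and a bounded,
nondegenerate design. With probability at most $\eps_n$, an intensity is
zero or has a mean at least $\kappa$ times the nominal one, where
$\kappa>2$ is known. Minimum density power divergence estimators with
fixed tuning and bounded influence lose the $\sqrt n$ rate, in every power
scale of the response, when $\sqrt n\,\eps_n\to\infty$. Much more
contamination can be tolerated at no asymptotic cost. Let
$\sigma=\sin(\pi/\kappa)$ and $s^*=\sigma/(1+\sigma)$. If
$\eps_n=n^{-s^*}\exp\{(\xi+o(1))\sqrt{\log n}\}$, the asymptotically
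minimax variance-covariance matrix is the one of the maximum likelihood
estimator without contamination, multiplied by
\[
\exp\left\{\frac{(1+\sigma)^3}{\pi^2\sigma\sqrt{1-\sigma^2}}
\max(\xi,0)^2\right\}.
\]
The lower bound holds for all estimators, and an M-estimator which attains
it is shown to exist. For $\eps_n=n^{-s}$ with $0<s<s^*$, the minimax rate
is obtained up to a power of $\log n$. Its exponent is explicit and lies
strictly between $s$ and $1/2$.
\end{abstract}

\section{Introduction}\label{sec-intro}

The intensity of a pixel in a Synthetic Aperture Radar (SAR) image is
commonly described as the product of the reflectivity of the scene and a
standard exponential variable, the speckle \citep{oliver}. The magnitude
then has a Rayleigh distribution, which leads to the regression model of
\citet{palm2019}. Vehicles, power lines and other bright objects distort
the maximum likelihood estimator (MLE), and robust alternatives have been
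proposed in \citet{palm2021} and \citet{martin}.

\citet{martin} studies the minimum density power divergence (DPD)
estimators of \citet{basu} after a power transformation of the response,
with exponent $c$ and tuning parameter $\lambda$. Their loss of efficiency
consists of a scalar factor $\omega_c(\lambda)$ and a matrix factor, which
disappears in the logarithmic scale. Two findings of that paper suggest
that the usual trade-off between variance and gross error sensitivity is
too pessimistic for these data. First, in the logarithmic scale any
proportion of zeros below one produces no asymptotic bias. Second, the
ordering of the scales by gross error sensitivity is not the one observed
in the simulations. All the contaminating distributions in those
simulations are exponential or degenerate at zero, and the bright ones
have $10$, $50$ or $100$ times the nominal mean. In other words, an
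outlier has a different reflectivity but the same speckle.

This paper asks how small the scalar factor can be for an estimator which
is protected against all outliers of this kind. The observations are
independent and the design is bounded and nondegenerate. With probability
at most $\eps_n$, an observation is zero or its mean is multiplied by an
arbitrary number not less than a known contrast $\kappa$. For the minimum
DPD estimators with fixed $c\le1$ and $\lambda>0$, the $\sqrt n$ rate
requires $\eps_n=O(n^{-1/2})$ (Proposition~\ref{prp-dpd}). This is also
the limit for every estimator when the outliers are unrestricted
\citep{rieder,chen}.

The main result (Theorem~\ref{thm-factor}) shows that for $\kappa>2$ the
limit is instead $n^{-s^*}$, with
\[
s^*=\frac{\sin(\pi/\kappa)}{1+\sin(\pi/\kappa)}.
\]
For example, $s^*=1/3$ for $\kappa=6$ and $s^*\simeq0.236$ for
$\kappa=10$. Up to this proportion of outliers there is no asymptotic loss
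with respect to the MLE computed from clean data. The efficiency then
falls from one to zero in a window of width $\sqrt{\log n}$ for
$\log\eps_n$, and its exact value throughout the window is obtained. The
number $2$ cannot be lowered (Proposition~\ref{prp-weak}). For
$\eps_n=n^{-s}$ with $0<s<s^*$, the optimal rate is found up to a
logarithmic factor, and it is still polynomially faster than the one of
the minimum DPD estimators (Theorem~\ref{thm-rate}).

In the logarithmic scale the contamination is a shift of location. For
normal errors, optimal rates under such contamination are studied in
\citet{caijin} and \citet{kotekal}, and for one-sided shifts in
\citet{carpentier}. \citet{diakonikolas} give upper and lower bounds on
the sample size for general error distributions and unrestricted shifts.
Rates for an isolated component of a normal mixture are obtained in
\citet{latent}. These works concern orders of convergence. No threshold or
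exact efficiency bound for separated exponential outliers seems to be
available.

Several ideas in the proofs come from elsewhere. The link between
two-point bounds and optimal estimators goes back to \citet{donoho}. Its
formulation through convex duality, combined with complex analysis to
locate a transition from parametric to slower rates, follows
\citet{polyanskiy}. The extrapolation of Laplace transforms from an
interval is studied in \citet{brown}, where a half-plane with one slit
determines the exponent. Here the clean observations impose a further
constraint along a line, and the threshold is the point at which this
constraint ceases to be active on the whole line. The local profile with
exponent $3/2$ used near the threshold is the classical one of thin
obstacle problems \citep[Chapter 9]{petrosyan}, and the estimating
functions are obtained with the $L^2$ method of \citet{hormander}.

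Section~\ref{sec-model} describes the contamination, and
Section~\ref{sec-dpd} its effect on the minimum DPD estimators. The
optimal efficiency and the optimal rates are given in
Sections~\ref{sec-eff} and~\ref{sec-rate}, and the consequence for
Wald-type tests in Section~\ref{sec-tests}. The Appendix contains the
proofs.

\section{The model and the speckled outliers}\label{sec-model}

\subsection{Log-linear exponential regression}

Let $T_1,\ldots,T_n$ be the squared magnitudes. In the nominal model,
\[
T_i=\theta_iW_i,\qquad \log\theta_i=\bx_i^\top\bbeta,\qquad
\bbeta\in\mathbb{R}^{k+1},
\]
where the $W_i$ are independent standard exponential variables and the
vectors $\bx_i^\top=(1,x_{i1},\ldots,x_{ik})$ are fixed. The following
conditions are assumed in all the results.
\begin{itemize}
\item (C1) $\|\bx_i\|\le M$ for all $i$ and some constant $M$.
\item (C2) $n^{-1}\sum_{i=1}^n\bx_i\bx_i^\top$ converges to a positive
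definite matrix $\bG_0$.
\end{itemize}
Without contamination, the MLE has asymptotic variance-covariance matrix
$\bG_0^{-1}$.

\subsection{Speckled outliers}

Fix $\kappa>1$ and a sequence $\eps_n\in(0,1)$. Let $\Pn$ be the class of
models
\begin{equation}\label{eq-model}
T_i=\theta_i\tau_iW_i,\qquad
\tau_i\in\{0,1\}\cup[\kappa,+\infty),\qquad P(\tau_i\ne1)\le\eps_n,
\end{equation}
in which $\bbeta$ is arbitrary and the $2n$ variables $\tau_i$, $W_i$ are
independent. The $\tau_i$ are not observed. Their distributions are
unknown, may depend on $i$, and need not have any moment. Estimators may
use $\kappa$ and the bound $\eps_n$. Uniform convergence in distribution
over $\Pn$ means convergence along every sequence of members of $\Pn$.

\section{Minimum density power divergence estimators}\label{sec-dpd}

Let $W$ be standard exponential. By Proposition 3.1 of \citet{martin}, the
minimum DPD estimator in the scale $c$ solves
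\begin{equation}\label{eq-dpd}
\sum_{i=1}^n\theta_i^{-c\lambda}\bx_i\,h_{c,\lambda}(T_i/\theta_i)=\bzero,
\qquad h_{c,\lambda}(w)=(w-1)w^{(1-c)\lambda}e^{-\lambda w}-e_c(\lambda),
\end{equation}
where $e_c(\lambda)$ is determined by $\E[h_{c,\lambda}(W)]=0$. For one
population the influence function is $h_{c,\lambda}/j_c(\lambda)$, with
$j_c(\lambda)=\E[(W-1)^2W^{(1-c)\lambda}e^{-\lambda W}]$. For $\lambda>0$
it is bounded exactly when $c\le1$. No choice of the two tuning parameters
makes the influence of speckled outliers small.

\begin{proposition}\label{prp-dpd}
For every $\kappa>1$, $\lambda>0$ and $c\le1$,
\[
\sup_{\tau\ge\kappa}\frac{|\E[h_{c,\lambda}(\tau W)]|}{j_c(\lambda)}
\ge\frac{\kappa-1}{2\kappa^2}.
\]
If $c$, $\lambda$ and $\bbeta$ are fixed and $\sqrt n\,\eps_n\to\infty$,
there are a constant $c_0>0$ and contaminations in $\Pn$ under which, with
probability tending to one, all the solutions of \eqref{eq-dpd} are at
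distance at least $c_0\eps_n$ from $\bbeta$.
\end{proposition}

\section{Optimal efficiency}\label{sec-eff}

\subsection{The scalar factor}

Define
\begin{equation}\label{eq-const}
\sigma=\sin\left(\min\left\{\frac{\pi}{\kappa},\frac{\pi}{2}\right\}\right),
\qquad s^*=\frac{\sigma}{1+\sigma},
\qquad\text{and, for $\kappa>2$,}\qquad
K=\frac{(1+\sigma)^3}{\pi^2\sigma\sqrt{1-\sigma^2}}.
\end{equation}
A Borel loss function $L\ge0$ is bowl-shaped if its sublevel sets are
convex and symmetric about the origin.

\begin{theorem}\label{thm-factor}
Let $\kappa>2$, assume (C1) and (C2), and let
\[
\eps_n=n^{-s^*}\exp\{\xi_n\sqrt{\log n}\},\qquad
\xi_n\to\xi\in[-\infty,+\infty].
\]
For $\xi<+\infty$, put $\omega^*=\exp\{K\max(\xi,0)^2\}$ and let
$\boldsymbol{Z}\sim\mathcal{N}(\bzero,\omega^*\bG_0^{-1})$.
\begin{enumerate}
\item If $\xi<+\infty$, there is an estimator $\bhat$ such that
$\sqrt n(\bhat-\bbeta)$ converges in distribution to $\boldsymbol{Z}$,
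uniformly over $\Pn$.
\item If $\xi<+\infty$, every estimator $\bhat$ and every bowl-shaped loss
$L$ satisfy
\[
\liminf_{n\to\infty}\ \sup_{\Pn}\E\bigl[L(\sqrt n(\bhat-\bbeta))\bigr]
\ge\E[L(\boldsymbol{Z})].
\]
\item If $\xi=+\infty$, every estimator satisfies
$\sup_{\Pn}P(\sqrt n\|\bhat-\bbeta\|>t)\to1$ for all $t>0$.
\end{enumerate}
\end{theorem}

Thus full efficiency is possible if and only if $\xi\le0$, and the
$\sqrt n$ rate if and only if $\xi<+\infty$. The number $\omega^*$ is the
optimal counterpart of $\omega_c(\lambda)$, and there is no matrix factor.
Table~\ref{tbl-const} gives some values of the constants. Its last three
columns correspond to the contrasts simulated in \citet{martin}.

\begin{table}[htb]
\centering
\caption{Threshold exponent and constant of the critical window.}
\label{tbl-const}
\begin{tabular}{ccccccc}
\toprule
$\kappa$ & $3$ & $4$ & $6$ & $10$ & $50$ & $100$\\
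\midrule
$s^*$ & $0.464$ & $0.414$ & $0.333$ & $0.236$ & $0.059$ & $0.030$\\
$K$ & $1.52$ & $1.01$ & $0.79$ & $0.77$ & $1.94$ & $3.54$\\
\bottomrule
\end{tabular}
\end{table}

The estimator of part a) is a solution in $\bb$ of
\begin{equation}\label{eq-M}
\sum_{i=1}^n\bx_i\,\psi_n\bigl(T_ie^{-\bx_i^\top\bb}\bigr)=\bzero,
\end{equation}
chosen close to the minimum DPD estimator with $c=0$ and $\lambda=1$. The
function $\psi_n$ is bounded for each $n$, and it vanishes at zero and at
infinity.

\subsection{The role of the contrast}

The chi-square divergence of the distribution of $\tau W$ from the one of
$W$ is finite exactly for $0<\tau<2$. Contamination in this range can
imitate a small change of $\theta$ arbitrarily well.

\begin{proposition}\label{prp-weak}
Assume (C1) and (C2), and replace $[\kappa,+\infty)$ in \eqref{eq-model}
by any Borel set which contains a nonempty open subinterval of $(0,2)$. If
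$\sqrt n\,\eps_n\to\infty$, then for every estimator and every $t>0$,
\[
\liminf_{n\to\infty}\ \sup_{\Pn}P(\sqrt n\|\bhat-\bbeta\|\ge t)\ge\tfrac12.
\]
\end{proposition}

Hence the improvement over $n^{-1/2}$ in Theorem~\ref{thm-factor} extends
neither to $\kappa<2$ nor to dark inliers whose mean is unknown within an
interval. Exact zeros, on the other hand, are covered by the theorem.

\section{Rates of convergence beyond the threshold}\label{sec-rate}

Let $\kappa>1$ and $0<s<s^*$. Define
$\vartheta\in(0,\min\{\pi/\kappa,\pi/2\})$ and $a>0$ by
\begin{equation}\label{eq-param}
a=\left(\frac{\pi}{\kappa}-\vartheta\right)\cot\vartheta,\qquad
\frac{\sin\vartheta}{1+a}=\frac{s}{1-s}.
\end{equation}
There is a unique solution, because $\sin\vartheta/(1+a)$ increases from
$0$ to $\sigma$ on that interval. Let $\vartheta_1\in(\vartheta,\pi/2)$
solve $\vartheta_1+a\tan\vartheta_1=\pi$, and put
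\begin{equation}\label{eq-alpha}
\alpha(s)=s+\frac{1-s}{\pi}\arccos\frac{\tan\vartheta}{\tan\vartheta_1}
-\frac{s}{\pi}\arccos\frac{\cos\vartheta_1}{\cos\vartheta}.
\end{equation}

\begin{theorem}\label{thm-rate}
Let $\kappa>1$ and $\eps_n=n^{-s}$ with $0<s<s^*$ fixed, and assume (C1)
and (C2). Then $s<\alpha(s)<1/2$, and there is a constant $C$ with the
following properties.
\begin{enumerate}
\item Some estimator satisfies
$\sup_{\Pn}P\bigl(\|\bhat-\bbeta\|>n^{-\alpha(s)}(\log n)^{C}\bigr)\to0$.
\item Every estimator satisfies
$\liminf_n\sup_{\Pn}
P\bigl(\|\bhat-\bbeta\|>n^{-\alpha(s)}(\log n)^{-C}\bigr)\ge\frac12$.
\end{enumerate}
\end{theorem}

For $\kappa=10$ and $s=0.1$, \eqref{eq-alpha} gives
$\alpha(s)\simeq0.492$, whereas the error of the estimators in
Proposition~\ref{prp-dpd} can be at least of order $n^{-0.1}$.

Both theorems come from one extremal problem. If $F$ is the Laplace
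transform of an estimating function $\psi$, then
$\E[\psi(\tau W)]=rF(r)$ with $r=1/\tau$. The bias therefore depends on
the size of $F$ on $(0,1/\kappa]$. The variance at the model depends on
its size on the line $\re r=1/2$, and the variance due to the outliers on
its size near the imaginary axis. After taking logarithms to base $n$,
$\alpha(s)$ turns out to be the largest value of $u(1)$ among the
subharmonic functions $u$ such that
\begin{equation}\label{eq-obstacle}
u\le s\ \text{ on }(0,1/\kappa],\qquad
u\le\tfrac12\ \text{ on }\re r\ge\tfrac12,\qquad
u\le\tfrac{1+s}{2}\ \text{ on }\re r>0.
\end{equation}
For $\kappa>2$, the difference $1-2\alpha(s)$ is asymptotic to
$K(s^*-s)^2$ as $s\uparrow s^*$. This explains the width of the window and
the form of $\omega^*$.

\section{Hypothesis testing}\label{sec-tests}

Let $\bbeta^*$ consist of the last $q$ components of $\bbeta$, and
consider $H_0:\bbeta^*=\bzero$. Denote by $\boldsymbol{S}_{22\cdot1}^{-1}$
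and $\bG_{22\cdot1}^{-1}$ the corresponding diagonal blocks of
$(\sum_i\bx_i\bx_i^\top)^{-1}$ and $\bG_0^{-1}$. The next result follows
from part a) of Theorem~\ref{thm-factor} by the continuous mapping
theorem.

\begin{corollary}
Under the conditions of Theorem~\ref{thm-factor} with $\xi<+\infty$, let
$\bhat$ be the estimator of part a). If
$\bbeta^*=n^{-1/2}\boldsymbol{d}$ with $\boldsymbol{d}$ fixed, then,
uniformly over the contaminations in $\Pn$,
\[
\frac{1}{\omega^*}\bhat^{*\top}\boldsymbol{S}_{22\cdot1}\bhat^{*}
\ \overset{\mathcal{L}}{\longrightarrow}\
\chi_q^2\left(\frac{\boldsymbol{d}^\top\bG_{22\cdot1}\boldsymbol{d}}
{\omega^*}\right),
\]
where the argument is the non-centrality parameter.
\end{corollary}

For $\xi\le0$ this test keeps its asymptotic level under contamination and
has the local power of the likelihood ratio test with clean data. In
Theorem 6.1 of \citet{martin} the non-centrality parameter is divided by
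$\omega_0(\lambda)$, even without outliers.

\section{Concluding remarks}

Against zeros and speckled outliers of known contrast $\kappa>2$, the loss
of efficiency of the minimum DPD estimators can be removed while the
tolerated proportion of outliers is raised from order $n^{-1/2}$ to order
$n^{-s^*}$. Theorems~\ref{thm-factor} and~\ref{thm-rate} give the loss
which no estimator can avoid beyond that point.

The gain relies on the exact exponential distribution of the speckle and
on independence, and it implies no improvement against arbitrary outliers.
The functions $\psi_n$ are obtained from an existence theorem. The results
are asymptotic, with error terms which decrease slowly, and nothing is
claimed about performance at a given sample size.

\section*{Appendix: Proofs}

\textbf{Notation.} Let $\Pi=\{r\in\mathbb{C}:\re r>0\}$ and
\[
\ell=\log n,\qquad \delta=\ell^{-2},\qquad
r_\delta=\frac{r+\delta}{1+\delta},\qquad
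I_n=\left[\frac{\delta}{2},\frac1\kappa+\delta\right],\qquad
f_r(w)=re^{-rw}.
\]
Statements are made for large $n$. The positive constants $C$ and $c_0$
may change from line to line, and $A\preceq B$ means $A\le\ell^CB$. Except
in the proof of Proposition~\ref{prp-dpd}, the constants and the symbols
$O_P$, $o_P$ are uniform over $\Pn$. The map $r\mapsto r_\delta$ fixes
$1$. It sends the half-planes $\re r\ge-\delta/2$, $\re r\ge0$ and
$\re r\ge1/2$ into $\re r\ge\delta/4$, $\re r\ge\delta/2$ and
$\re r\ge1/2+\delta/4$, respectively. For the maximum principle, the
two-constants theorem and the Harnack inequality, see \citet{ransford}.

\textbf{(P1) A uniform deviation bound.} If $g$ is absolutely continuous
on $[0,+\infty)$ and $|a_i|\le C$, then
\[
\E\sup_{\bb}\left|\frac1n\sum_{i=1}^na_i
\left\{g(T_ie^{-\bx_i^\top\bb})-\E g(T_ie^{-\bx_i^\top\bb})\right\}\right|
\le C\sqrt{\frac{\ell}{n}}\int_0^\infty|g'(w)|\,dw.
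\]
Indeed, $g(w)=g(0)+\int_0^\infty g'(t)1\{w>t\}dt$ and the model has an
intercept, so it suffices to treat the indicators
$1\{T_i>e^{\bx_i^\top\bb}\}$. As $\bb$ varies they form at most
$(n+1)^{k+1}$ different vectors. Symmetrization and the maximal inequality
for finitely many Rademacher sums give the bound.

\textbf{(P2) A bound near the slit.} Let $u$ be subharmonic, with
$u\le A+C\ell$ on $\Pi$ and $u\le A$ on $(0,1/\kappa-2\delta]$. Then
$u\le A+C$ within distance $2\delta^2$ of $I_n$.

To see this, recall that in a disc of radius $R$ slit along a radius, the
harmonic measure of the circle at distance $t$ from the centre is at most
$(4/\pi)\sqrt{t/R}$. Near $x\in[\delta/2,1/\kappa-2\delta]$ use the disc
with centre $x$ and radius $\delta/4$. For the other points use the centre
$1/\kappa-2\delta$ and the radius $1/(2\kappa)$. In both cases the
harmonic measure is $O(\sqrt\delta)=O(1/\ell)$, and the two-constants
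theorem applies.

\textbf{(P3) Analytic functions of prescribed size.} In one variable,
Theorem 4.4.2 of \citet{hormander} states that, if $\varphi$ is
subharmonic on $\Pi$ and $J^2=\int_\Pi|g|^2e^{-2\varphi}<\infty$, then
$\bar\partial v=g$ has a solution with
\[
\int_\Pi|v|^2e^{-2\varphi}(1+|r|^2)^{-2}\le J^2,
\]
the integrals being with respect to area. Let $\varphi$ be bounded, let
$\chi:\Pi\to[0,1]$ be smooth and equal to one near $1$, and let $\Theta$
be analytic near the support of $\chi$. Take
$g=\Theta\,\bar\partial\chi/(r-1)$. Then $h=\chi\Theta-(r-1)v$ is analytic
on $\Pi$, and $h(1)=\Theta(1)$ because $v$ is analytic near $1$. Let $D_r$
be the disc with centre $r$ and radius $\delta^2$. The mean value property
and the Cauchy--Schwarz inequality give, for $\re r\ge\delta/4$,
\begin{equation}\label{eq-dbar}
\left|h(r)-\frac{1}{|D_r|}\int_{D_r}\chi\Theta\right|
\preceq(1+|r|)^3\,J\exp\Bigl\{\sup_{D_r}\varphi\Bigr\}.
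\end{equation}
The average is zero if $\chi=0$ on $D_r$, and it is $\Theta(r)$ if
$\chi=1$ on $D_r$. Below, $\varphi$ and $\chi$ are symmetric about the
real axis and $\Theta(\bar r)=\overline{\Theta(r)}$. Replacing $h(r)$ by
$\{h(r)+\overline{h(\bar r)}\}/2$ then makes $h$ real on the real axis and
preserves \eqref{eq-dbar}.

\textbf{(P4) The local asymptotic minimax theorem.} Suppose that for each
$\bt\in\mathbb{R}^{k+1}$, under $P_{n,\bzero}$,
\[
\log\frac{dP_{n,\bt}}{dP_{n,\bzero}}
=\bt^\top\boldsymbol{\Delta}_n-\tfrac12\bt^\top\boldsymbol{I}\bt+o_P(1),
\qquad
\boldsymbol{\Delta}_n\overset{\mathcal{L}}{\longrightarrow}
\mathcal{N}(\bzero,\boldsymbol{I}),
\]
with $\boldsymbol{I}$ positive definite. Then, for all estimators
$\widehat{\bt}_n$ and every bowl-shaped $L$,
\[
\sup_{A\text{ finite}}\ \liminf_n\ \max_{\bt\in A}
\E_{n,\bt}[L(\widehat{\bt}_n-\bt)]
\ge\int L\,d\mathcal{N}(\bzero,\boldsymbol{I}^{-1}).
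\]
This is the theorem of H\'ajek and Le Cam \citep[Theorem 3.11.5]{vdvw}.

\begin{proof}[Proof of Proposition~\ref{prp-dpd}]
Let $g(r)=\int_0^\infty(w-1)w^{(1-c)\lambda}e^{-(\lambda+r)w}dw$. Then
$B(r)=\E[h_{c,\lambda}(W/r)]$ equals $rg(r)-g(1)$, and $B(0^+)=-g(1)$. For
$0<r\le1$,
\[
-\frac{d}{dr}\{e^rg(r)\}
=e^r\int_0^\infty(w-1)^2w^{(1-c)\lambda}e^{-(\lambda+r)w}dw
\ge e^rj_c(\lambda).
\]
Integrating over $[r,1]$ and multiplying by $re^{-r}$,
\[
B(r)-(1-re^{1-r})B(0^+)\ge r(e^{1-r}-1)j_c(\lambda)\ge r(1-r)j_c(\lambda).
\]
Since $0\le1-re^{1-r}\le1$, the first statement follows with $r=1/\kappa$.

Now choose $\tau\ge\kappa$ with $B(1/\tau)\ne0$, and let $\tau_i=\tau$
with probability $\eps_n$ and $\tau_i=1$ otherwise. At the true parameter,
the first component of the sum in \eqref{eq-dpd} has variance $O(n)$ and
expectation at least $c_0n\eps_n$ in absolute value. Its gradient is
$O(n)$ on the unit ball around $\bbeta$, because $h_{c,\lambda}(w)$ and
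$wh_{c,\lambda}'(w)$ are bounded. The second statement follows from the
Chebyshev inequality.
\end{proof}

The first lemma solves the extremal problem \eqref{eq-obstacle}.

\begin{lemma}\label{lem-extremal}
Let $\kappa>1$ and $0<s<s^*$. Among the subharmonic functions on $\Pi$
which satisfy \eqref{eq-obstacle} there is a largest one, $U$. It is
continuous, not less than $s$, and symmetric about the real axis.
Moreover:
\begin{enumerate}
\item $U(1)=\alpha(s)\in(s,1/2)$.
\item For some $Y_s>0$, $U=1/2$ on $\Gamma=\{1/2+iy:|y|\ge Y_s\}$, and $U$
is harmonic outside $\Gamma\cup(0,1/\kappa]$.
\item If $\kappa>2$ and $s\uparrow s^*$, then $Y_s=O(\sqrt{s^*-s})$ and
$1-2\alpha(s)\sim K(s^*-s)^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
With $a$ from \eqref{eq-param}, consider the Schwarz--Christoffel map
\[
r=\frac{\arctan z+az}{\pi},\qquad z\in\Pi.
\]
It sends $\{iy:|y|<1\}$ onto the imaginary axis. For $y>1$ it sends $iy$
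to $1/2+i(\operatorname{arcoth}y+ay)/\pi$. This point descends along the
left side of a half-line until $y^2=1+1/a$, and then ascends along its
right side. The map is therefore conformal from $\Pi$ onto
$\Pi\setminus\Gamma$, with
$Y_s=\min_{y>1}(\operatorname{arcoth}y+ay)/\pi$. The points
$z_0=\tan\vartheta$ and $z_1=\tan\vartheta_1$ correspond to $r=1/\kappa$
and $r=1$.

The function $v=(z^2-z_0^2)^{1/2}$ maps $\Pi\setminus(0,z_0]$ onto $\Pi$.
Define
\begin{equation}\label{eq-Phi}
U=s+\re\Phi,\qquad
\Phi=\frac{1-s}{\pi}\arctan\frac{v}{\tan\vartheta}
-\frac{s}{\pi}\arctan\frac{v}{\sec\vartheta}.
\end{equation}
The boundary value of $\re\arctan$ at $iy$ is $0$ for $|y|<1$ and $\pi/2$
for $|y|>1$. Hence $U$ is the bounded harmonic function with boundary
values $s$ on $(0,1/\kappa]$, $(1+s)/2$ on the imaginary axis and $1/2$ on
$\Gamma$. It extends continuously to $\Pi$, it satisfies
$s\le U\le(1+s)/2$, and its value at $z=z_1$ is \eqref{eq-alpha}.
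Differentiation gives
\begin{equation}\label{eq-dPhi}
\frac{d\Phi}{dr}
=\frac{(1-s)(1+z^2)\tan\vartheta-sz^2\sec\vartheta}{zv\,(1+a+az^2)}.
\end{equation}
By \eqref{eq-param}, $(1-s)\tan\vartheta=s(1+a)\sec\vartheta$, so
\eqref{eq-dPhi} reduces to $s\sec\vartheta/(zv)$.

At $z=iy$, $y>1$, the horizontal derivative of $U$ is thus
$-s\sec\vartheta/\{y(y^2+z_0^2)^{1/2}\}$, which increases with $y$. Its
jump from the left to the right of $\Gamma$ is nonnegative, so $U$ is
subharmonic across $\Gamma$; the two end points are removable by
continuity. On $(0,1/\kappa]$ the function takes its minimum value, so the
sub-mean inequality holds there too.

For $\im r>0$, both $z$ and $v$ lie in the open first quadrant, and
therefore $\im(d\Phi/dr)<0$. Hence $U(1/2+iy)$ is strictly increasing for
$0\le y\le Y_s$, and $U<1/2$ between the two half-lines. The maximum
principle gives $U\le1/2$ on $\re r\ge1/2$ and $s<U(1)<1/2$. If a
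subharmonic $u$ satisfies \eqref{eq-obstacle}, then $u-U$ is subharmonic
and bounded above on $\Pi\setminus(\Gamma\cup(0,1/\kappa])$. Its upper
limit is nonpositive at every boundary point other than $0$ and $\infty$,
so $u\le U$.

It remains to prove c). As $s\uparrow s^*$, $a\to0$ and
$\vartheta=\pi/\kappa-a\tan(\pi/\kappa)+O(a^2)$. Thus
$s/(1-s)=\sigma(1-2a)+O(a^2)$, that is,
\[
a\sim\frac{(1+\sigma)^2}{2\sigma}(s^*-s).
\]
The choice $y=a^{-1/2}$ shows that $Y_s=O(\sqrt a)$. At $r=1$ one has
$v\sim z_1\sim\pi/(2a)$. Using $\arctan x=\pi/2-1/x+O(x^{-3})$ in
\eqref{eq-Phi},
\[
\frac12-\alpha(s)=\frac{sa\sec\vartheta}{\pi v}+O(a^3)
\sim\frac{2s^*a^2}{\pi^2\sqrt{1-\sigma^2}}\sim\frac K2(s^*-s)^2.\qedhere
\]
\end{proof}

The second lemma turns an analytic function into an estimator.

\begin{lemma}\label{lem-estimator}
Let $h=h_n$ be analytic on $\Pi$ and real on the real axis, with $h(1)=1$.
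Assume that
\begin{gather*}
|h(r)|\preceq A_n(1+|r|)^3\quad\text{if }\re r\ge\delta/4,\\
|h(r)|\preceq B_n\quad\text{if }\operatorname{dist}(r,I_n)\le\delta^2,
\qquad |h(r)|\preceq1\quad\text{if }|r-1|\le\delta,
\end{gather*}
and that $\max\{\eps_n,n^{-1/2}A_n,\eps_nB_n\}\le n^{-3c_1}$ for a
constant $c_1\in(0,1/6]$. Put
\[
F(r)=(1-r)\,h(r_\delta)\left(\frac{1+\ell}{r+\ell}\right)^8.
\]
Then there is a real function $\psi_n$ with $\psi_n(0)=\E[\psi_n(W)]=0$ and
\begin{equation}\label{eq-psi}
\sup|\psi_n|\preceq A_n,\qquad
\sup_{\tau\ge\kappa}|\E[\psi_n(\tau W)]|\preceq B_n,\qquad
\E[\psi_n^2(W)]=\frac1{2\pi}\int_{\mathbb{R}}|F(\tfrac12+iy)|^2dy,
\end{equation}
and there is an estimator such that
\begin{equation}\label{eq-linear}
\bhat-\bbeta=\{\bG_0^{-1}+o_P(1)\}\,\frac1n\sum_{i=1}^n\bx_i\psi_n(\tau_iW_i).
\end{equation}
\end{lemma}

\begin{proof}
\emph{The estimating function.} On $\re r\ge-\delta/2$ the function $F$ is
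analytic and $|F(r)|\preceq A_n(1+|r|)^{-4}$. Define
\[
\psi_n(w)=\frac{1}{2\pi i}\int_{\re r=-\delta/2}F(r)e^{rw}dr.
\]
Moving the contour to the right shows that $\psi_n(w)=0$ for $w\le0$, and
by Fourier inversion $F$ is the Laplace transform of $\psi_n$. Also
$|\psi_n^{(j)}(w)|\preceq A_ne^{-\delta w/2}$ for $j=0,1,2$. With
$r=1/\tau$,
\begin{equation}\label{eq-means}
\E[\psi_n(\tau W)]=rF(r),\qquad
\E[\tau W\psi_n'(\tau W)]=-r\frac{d}{dr}\{rF(r)\}.
\end{equation}
The first identity and the Plancherel theorem give \eqref{eq-psi} and
$\E[\psi_n(W)]=0$.

\emph{The initial estimator.} Let $\widetilde{\bbeta}$ maximize, up to
$1/n$, the criterion $4n^{-1}\sum_iw_ie^{-w_i}$ with
$w_i=T_ie^{-\bx_i^\top\bb}$. This is the DPD criterion for $c=0$ and
$\lambda=1$. Since $\E[4\tau We^{-\tau W}]=4\tau/(1+\tau)^2$, (P1) shows
that the criterion equals
\[
1-\frac1n\sum_{i=1}^n\tanh^2\frac{\bx_i^\top(\bb-\bbeta)}{2}
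+O_P\left(\eps_n+\sqrt{\ell/n}\right),
\]
uniformly in $\bb$. By (C1), (C2) and the concavity of $\tanh$ on
$[0,\infty)$, the average in this expression is at least
$c_0\tanh^2(M\|\bb-\bbeta\|/2)$. Therefore
$\|\widetilde{\bbeta}-\bbeta\|=o_P(\rho_n)$, where $\rho_n=n^{-c_1}$.

\emph{The root.} Let $\boldsymbol{\Psi}_n(\bb)$ be the left-hand side of
\eqref{eq-M} divided by $n$. Minus its matrix of derivatives is
$\boldsymbol{D}_n(\bb)=n^{-1}\sum_iw_i\psi_n'(w_i)\bx_i\bx_i^\top$. The
total variation of $w\psi_n'(w)$ is $\preceq A_n$, so by (P1)
$\boldsymbol{D}_n-\E\boldsymbol{D}_n=o_P(1)$ uniformly in $\bb$.

Let $\|\bb-\bbeta\|\le3\rho_n$, and apply the second identity in
\eqref{eq-means} conditionally on $\tau_i$. If $\tau_i=1$, the argument is
$r=1+O(\rho_n)$. Since $F(1)=0$ and $F'(1)=-1$, the Cauchy estimates near
$1$ show that the expectation is $1+o(1)$. If $\tau_i\ge\kappa$, then
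$0<r\le1/\kappa+O(\rho_n)$ and $r_\delta\in I_n$, so the Cauchy estimates
give a bound $\preceq B_n$. If $\tau_i=0$, the term vanishes. Thus
\[
\sup_{\|\bb-\bbeta\|\le3\rho_n}\|\boldsymbol{D}_n(\bb)-\bG_0\|=o_P(1).
\]
In addition, $\boldsymbol{\Psi}_n(\bbeta)=o_P(\rho_n)$ by \eqref{eq-psi}.
With probability tending to one,
$\bb\mapsto\bb+\bG_0^{-1}\boldsymbol{\Psi}_n(\bb)$ is a contraction on the
ball of radius $3\rho_n$ around $\bbeta$ and maps the ball of radius
$\rho_n$ into itself. Then \eqref{eq-M} has exactly one solution within
$2\rho_n$ of $\widetilde{\bbeta}$. Let $\bhat$ be this solution, and
$\widetilde{\bbeta}$ when there is no such unique solution. Integrating
$\boldsymbol{D}_n$ along the segment from $\bbeta$ to $\bhat$ gives
\eqref{eq-linear}.
\end{proof}

The third lemma provides the least favourable contaminations. Write
$\eps=\eps_n$ and
\begin{gather*}
\dot f_d=\frac{f_{e^{-d}}-f_1}{d}\quad(d\ne0),\qquad
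\dot f_0(w)=(w-1)e^{-w},\\
q_0=2\kappa\int_0^{1/(2\kappa)}f_r\,dr,\qquad
\bar p=\left(1-\frac\eps2\right)f_1+\frac\eps4q_0.
\end{gather*}
Direct integration gives $q_0(w)\ge c_0(1+w)^{-2}$ and
$\int(\dot f_d-\dot f_0)^2/f_1=O(d^2)$ as $d\to0$.

\begin{lemma}\label{lem-dual}
Let $\eps=n^{-s}$, and consider either of the following cases.
\begin{enumerate}
\item $s\in(0,s^*)$ is fixed, $0\le d\le\delta$ and
$\varpi=\ell^{C_1}n^{\alpha(s)-1/2}$, where $C_1$ is a sufficiently large
constant which does not depend on $d$.
\item $\kappa>2$, $\sqrt\ell\,(s^*-s)\to\xi\in(0,\infty)$, $d=0$ and
$\varpi$ is a constant greater than $e^{-K\xi^2/2}$.
\end{enumerate}
Then there is a finite sum $g=\sum_j\nu_j(f_{r_j}-f_1)$, with real $\nu_j$
and $r_j\in(0,1/\kappa-\delta]$, such that
\[
\sum_j|\nu_j|\le\Lambda=\frac{\varpi\eps\sqrt n}{\ell},\qquad
\int\frac{(\dot f_d-g)^2}{\bar p}<\varpi^2.
\]
\end{lemma}

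\begin{proof}
The sums $g$ with $\sum_j|\nu_j|\le\Lambda$ form a convex subset of
$L^2(dw/\bar p)$. Suppose that its distance from $\dot f_d$ is at least
$\varpi$. By separation, there is $\psi$ with $\int\psi^2\bar p=1$ and
\[
\int\psi\dot f_d\ge\varpi+\Lambda\sup_{0<r\le1/\kappa-\delta}
\left|\int\psi\,(f_r-f_1)\right|.
\]
Multiply $\psi$ by $\varpi/\int\psi\dot f_d\le1$, and then subtract a
constant so that $\int\psi f_1=0$. The new function and its Laplace
transform $F$ satisfy
\begin{gather*}
\int\psi\dot f_d=\varpi,\qquad \int\psi^2f_1\le\frac1{1-\eps/2},\qquad
\int\psi^2q_0\le\frac C\eps,\\
|rF(r)|\le\frac{\ell}{\eps\sqrt n}\quad\text{for }0<r\le1/\kappa-\delta.
\end{gather*}
By the Cauchy--Schwarz inequality, $F$ is analytic on $\Pi$, with
$|F|\preceq\eps^{-1/2}$ on $\re r\ge\delta/2$ and $|F|\preceq1$ on
$\re r\ge1/2+\delta/4$. Since $F(1)=0$, the function $H(r)=F(r)/(1-r)$ is
analytic and satisfies the same two bounds. Moreover,
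\begin{equation}\label{eq-contra}
\varpi=\int\psi\dot f_d=e^{-d}\,\frac{1-e^{-d}}{d}\,H(e^{-d})\le|H(e^{-d})|,
\end{equation}
where the quotient is read as one when $d=0$.

Let $u(r)=\log|H(r_\delta)|$. The preceding bounds, together with (P2) for
the last $2\delta$ of the slit, show that $1/2+(u-C\log\ell)/\ell$
satisfies \eqref{eq-obstacle}. By Lemma~\ref{lem-extremal},
\begin{equation}\label{eq-major}
u\le\ell\,(U-\tfrac12)+C\log\ell\qquad\text{on }\Pi.
\end{equation}
In case a), $U$ is Lipschitz near $1$, so
$|H(e^{-d})|\preceq n^{\alpha(s)-1/2}$. This contradicts
\eqref{eq-contra} when $C_1$ is large.

In case b), the term $C\log\ell$ has to be removed. The harmonic measure
at $1$ of the half-plane $\re r>1/2$ is $d\varrho=dy/(2\pi|r|^2)$, where
$r=1/2+iy$, and $\int\log|r|\,d\varrho=0$. On this line $|r|=|1-r|$. A
change of variable and the Plancherel theorem give
\begin{equation}\label{eq-L2}
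\int|r|^4e^{2u}d\varrho=\frac{(1+\delta)^2}{2\pi}\int|F(r_\delta)|^2dy
\le(1+\delta)^3\int\psi^2f_1\le1+o(1).
\end{equation}
Because $\kappa>2$, $U$ is harmonic on $\re r>1/2$. The function
$u-\ell(U-1/2)$ is therefore subharmonic and bounded above there, and
\[
u(1)-\ell\,\{\alpha(s)-\tfrac12\}
\le\int\left\{u-\ell\,(U-\tfrac12)+2\log|r|\right\}d\varrho.
\]
The segment $|y|<Y_s$ has measure $O(\ell^{-1/4})$ by
Lemma~\ref{lem-extremal} c). By \eqref{eq-major}, it contributes at most
$O(\ell^{-1/4}\log\ell)$. On the rest of the line $U=1/2$, and the
integrand is at most $(|r|^4e^{2u}-1)/2$. By \eqref{eq-L2}, this part
contributes at most $o(1)$. Consequently
\[
\log|H(1)|\le\ell\,\{\alpha(s)-\tfrac12\}+o(1)=-\tfrac12K\xi^2+o(1),
\]
which contradicts \eqref{eq-contra}.
\end{proof}

Given $g$ as in Lemma~\ref{lem-dual}, write
\begin{equation}\label{eq-q1}
\bar\nu=\sum_j\nu_j,\qquad
q_1=\frac12q_0+\frac12\,\frac{\sum_j|\nu_j|f_{r_j}}{\sum_j|\nu_j|},
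\end{equation}
with $q_1=q_0$ if all the $\nu_j$ vanish. When
$|d|\sum_j|\nu_j|\le\eps/4$, the function
$\frac\eps2q_1-d\sum_j\nu_jf_{r_j}$ is a nonnegative mixture of densities
$f_r$ with $r\le1/\kappa-\delta$, and its mass is at most $\eps$. If also
$|d|\le\delta$, the means $1/r$ are at least $\kappa e^d$. This mixture is
then an admissible contamination for the nominal mean $e^d$.

\begin{proof}[Proof of Theorem~\ref{thm-factor}]
\emph{Part a).} Fix $D>\max(\xi,0)$ and $\gamma\in(0,1)$. It suffices to
construct an estimator whose uniform limit is
$\mathcal{N}(\bzero,\omega\bG_0^{-1})$, with
$\omega=\exp\{(1+\gamma)^3KD^2\}$. A diagonal argument in the bounded
Lipschitz metric then allows $D\downarrow\max(\xi,0)$ and
$\gamma\downarrow0$. Put $s=s^*-D/\sqrt\ell$, so that
\begin{equation}\label{eq-slack}
\eps_n\le n^{-s}e^{-c_0\sqrt\ell}.
\end{equation}

\emph{Step 1: a harmonic function in the strip.} On $0<\re r<1/2$, let $V$
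be given by \eqref{eq-Phi} with $a=0$, $\vartheta=\pi/\kappa$ and
$z=\tan\pi r$. It is harmonic outside $(0,1/\kappa]$, with boundary values
$s$ on this segment, $(1+s)/2$ on the imaginary axis and $1/2$ on
$\re r=1/2$. Set $V=1/2$ for $\re r\ge1/2$. Formula \eqref{eq-dPhi} does
not use the second equation in \eqref{eq-param}. With $z=i\coth\pi y$, it
shows that the derivative of $V$ at $1/2+iy$ in the leftward direction is
\[
N(y)=\frac{(1-s)\sigma\tanh^2\pi y-(1+\sigma)(s^*-s)}
{(1-\sigma^2+\sigma^2\tanh^2\pi y)^{1/2}}.
\]
By odd reflection, $V-1/2$ extends from the left to a bounded harmonic
function on $1/\kappa<\re r<1-1/\kappa$. Hence, uniformly in $y$ and $n$,
\begin{equation}\label{eq-taylor}
V(\tfrac12-x+iy)-\tfrac12=xN(y)+O(x^3),\qquad x\downarrow0.
\end{equation}
Put
\[
\mu=\frac{(1+\sigma)(s^*-s)}{\sqrt{1-\sigma^2}},\qquad
m=\frac{\pi^2s^*}{(1+\gamma)\sqrt{1-\sigma^2}},\qquad
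Y=\sqrt{\frac{2\mu}{m}}.
\]
Then $Y$ is a constant multiple of $\ell^{-1/4}$, and
\begin{equation}\label{eq-mY}
\ell mY^4/4=\ell\mu^2/m=(1+\gamma)KD^2.
\end{equation}
Since $(1-s)\sigma\ge s^*$, there is $y_0>0$, independent of $n$, such that
\begin{equation}\label{eq-N}
N(y)\ge m(y^2-Y^2/2)\ \text{ for }|y|\le y_0,\qquad
N(y)\ge c_0\ \text{ for }|y|\ge y_0.
\end{equation}

\emph{Step 2: a subharmonic weight.} The function $V$ fails to be
subharmonic where $N<0$. To correct this, define for $\re\zeta\ge0$
\[
\Omega(\zeta)=\frac m6\left\{(\zeta^2+Y^2)^{3/2}-\zeta^3-\frac32Y^2\zeta\right\},
\]
with the principal branch on $\Pi$, extended by continuity. For
$|\zeta|\ge2Y$,
\begin{equation}\label{eq-Omega}
\Omega(\zeta)=\frac{mY^4}{16\zeta}+O\left(\frac{Y^6}{|\zeta|^3}\right).
\end{equation}
On the imaginary axis,
\[
\re\Omega(iy)=\frac m6(Y^2-y^2)_+^{3/2},\qquad
2\re\Omega'(iy)=m\left\{y^2-\frac{Y^2}2-|y|(y^2-Y^2)_+^{1/2}\right\}.
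\]
In particular, $\Omega$ is bounded and $\re\Omega>0$ on $\Pi$. Define
\[
\varphi(r)=\ell\left\{V(r)-\tfrac12
-\re\Omega\bigl(|\re r-\tfrac12|+i\im r\bigr)\right\}.
\]
This function is continuous. It is subharmonic on each side of
$\re r=1/2$, because $V$ takes its minimum on the slit. The jump of its
horizontal derivative across that line is $\ell\{N(y)-2\re\Omega'(iy)\}$.
By \eqref{eq-N} the jump is nonnegative, since $2\re\Omega'(iy)$ is at
most $m(y^2-Y^2/2)$ everywhere and is $O(Y^4)$ for $|y|\ge y_0$. Thus
$\varphi$ is subharmonic on $\Pi$, and
\begin{equation}\label{eq-phi}
\varphi\le\ell s/2\ \text{ on }\Pi,\qquad
\varphi\le\ell(s-\tfrac12)\ \text{ on }(0,1/\kappa],\qquad
\varphi\le0\ \text{ on }\re r\ge\tfrac12.
\end{equation}

\emph{Step 3: the analytic function.} Let $\eta=\ell^{-1/3}$, so that
$\eta=o(Y)$. Take a smooth function $\chi$ of $\re r$, with values in
$[0,1]$ and derivative $O(1/\eta)$, which is zero for
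$\re r\le1/2-(1+\gamma)\eta$ and one for $\re r\ge1/2-\eta$. Let
\[
\Theta(r)=r^{-2}\exp\left\{-(1+\gamma)^2\ell\,
\Omega\bigl(r-\tfrac12+(2+\gamma)\eta\bigr)\right\}.
\]
This function is analytic near the support of $\chi$, where
$|r^2\Theta(r)|\le1$.

A point in the support of $\bar\partial\chi$ has the form $r=1/2-x+iy$,
where both $x$ and $x'=(2+\gamma)\eta-x$ belong to
$[\eta,(1+\gamma)\eta]$. The Harnack inequality for the half-plane gives
$\re\Omega(x+iy)\le(1+\gamma)\re\Omega(x'+iy)$. With \eqref{eq-taylor},
\[
\varphi(r)-\log|r^2\Theta(r)|
\ge\ell\left\{xN(y)-C\eta^3+\gamma\re\Omega(x+iy)\right\}.
\]
If $|y|\ge4Y/5$, then $N(y)\ge c_0Y^2$ by \eqref{eq-N}. If $|y|\le4Y/5$,
then $N(y)\ge-CY^2$, whereas $\re\Omega(x+iy)\ge c_0Y^3$. The last bound
holds because $Y^{-3}\Omega(Y\zeta)$ is a fixed continuous function and
$x/Y\to0$. In both cases the right-hand side is at least
$c_0\ell\eta Y^2$, which is of order $\ell^{1/6}$. The quantity $J$ of
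(P3) therefore satisfies
\[
J\le\exp\{-c_0\ell^{1/6}\}.
\]
Let $h$ be the function given by (P3). By \eqref{eq-Omega} and
\eqref{eq-mY}, $h(1)=\Theta(1)\to\omega^{-1/2}$. By \eqref{eq-dbar},
\eqref{eq-phi} and (P2), $h/h(1)$ satisfies the conditions of
Lemma~\ref{lem-estimator} with
\[
A_n=n^{s/2},\qquad B_n=n^{s-1/2}.
\]
Here $\chi=0$ near $I_n$ because $\kappa>2$.

\emph{Step 4: the limit distribution.} For $r=1/2+iy$, the disc
$D_{r_\delta}$ lies in $\re r\ge1/2$, where $\chi=1$ and $\varphi\le0$.
Hence
\[
|h(r_\delta)-\Theta(r_\delta)|\preceq(1+|r|)^3\exp\{-c_0\ell^{1/6}\},
\]
and the contribution of this difference to $F$ tends to zero in $L^2(dy)$.
By \eqref{eq-Omega}, $|r_\delta^2\Theta(r_\delta)|\to1$ for every $y\ne0$.
Dominated convergence in \eqref{eq-psi} gives
\[
\E[\psi_n^2(W)]\to\frac{\omega}{2\pi}\int_{\mathbb{R}}\frac{dy}{1/4+y^2}
=\omega.
\]
By \eqref{eq-psi} and \eqref{eq-slack}, both $\eps_n\sup\psi_n^2$ and
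$\sqrt n\,\eps_n\sup_{\tau\ge\kappa}|\E[\psi_n(\tau W)]|$ are
$\preceq e^{-c_0\sqrt\ell}$, and so they tend to zero. Uniformly in $i$ and
over $\Pn$, the variables $\psi_n(\tau_iW_i)$ thus have mean
$o(n^{-1/2})$, variance $\omega+o(1)$ and absolute value $o(\sqrt n)$. The
Lindeberg--Feller theorem and \eqref{eq-linear} prove part a).

\emph{Part b).} For $\xi\le0$, apply (P4) to the uncontaminated model,
whose information matrix is $\bG_0$. Let $0<\xi<\infty$, fix
$\varpi>e^{-K\xi^2/2}$, and take $g$ from case b) of Lemma~\ref{lem-dual}.
With \eqref{eq-q1}, define
\[
p_d=\left(1-\frac\eps2+d\bar\nu\right)f_{e^{-d}}
+\frac\eps2q_1-d\sum_j\nu_jf_{r_j}.
\]
For $d=O(n^{-1/2})$ one has $|d|\sum_j|\nu_j|=O(\eps/\ell)$, so $p_d$ is an
admissible density for the nominal mean $e^d$. For fixed $\bt$, let
$P_{n,\bt}$ give $T_i$ the density $p_{d_i}$, with
$d_i=\bx_i^\top\bt/\sqrt n$. This model belongs to $\Pn$, with
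$\bbeta=\bt/\sqrt n$.

Put $S=(\dot f_0-g)/p_0$. Under $p_0$ it has mean zero and, since
$p_0\ge\bar p$, variance $\iota_n<\varpi^2$. The bounds
$|\dot f_0|\le Cq_0$ and $|g|\le\Lambda(2q_1+f_1)$ give
\[
\sup|S|\le C(1+\Lambda)/\eps=o(\sqrt n).
\]
The identity $p_d-p_0=d\{(1-\eps/2+d\bar\nu)\dot f_d-g\}$ shows that
\[
X_i=\frac{p_{d_i}(T_i)}{p_0(T_i)}-1=d_iS(T_i)+R_i,
\qquad \E[R_i]=0,\qquad \max_i\E[R_i^2]=o(1/n),
\]
under $P_{n,\bzero}$. By the Chebyshev inequality,
$\sum_iX_i=\sum_id_iS(T_i)+o_P(1)$,
$\sum_iX_i^2=\iota_n\bt^\top\bG_0\bt+o_P(1)$ and $\max_i|X_i|=o_P(1)$.
Therefore
\[
\log\frac{dP_{n,\bt}}{dP_{n,\bzero}}
=\frac{\bt^\top}{\sqrt n}\sum_{i=1}^n\bx_iS(T_i)
-\frac{\iota_n}2\bt^\top\bG_0\bt+o_P(1),
\]
and the sum satisfies the Lindeberg condition. Add to the data an
independent normal vector with mean $\bt$ and variance-covariance matrix
$(\varpi^2-\iota_n)^{-1}\bG_0^{-1}$, which the estimator is free to
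ignore. The enlarged experiment satisfies (P4) with
$\boldsymbol{I}=\varpi^2\bG_0$. Take $\widehat{\bt}_n=\sqrt n\,\bhat$, and
let $\varpi^{-2}\uparrow\omega^*$, using the Fatou lemma for the normal
densities. This proves part b).

\emph{Part c).} The class $\Pn$ increases with $\eps_n$. Apply part b) to
$L(\bb)=1\{\|\bb\|>t\}$ with a finite value of $\xi$, and let that value
tend to infinity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-rate}]
Write $\alpha=\alpha(s)$. The inequalities $s<\alpha<1/2$ are part of
Lemma~\ref{lem-extremal}.

\emph{Part a).} Apply (P3) with $\varphi=\ell(U-\alpha)$, $\Theta=1$ and a
radial function $\chi$ supported in $|r-1|\le\delta$, equal to one on
$|r-1|\le\delta/2$ and with gradient $O(1/\delta)$. Since $\varphi=o(1)$
on $|r-1|\le2\delta$, $J\preceq1$. By \eqref{eq-dbar},
\eqref{eq-obstacle} and (P2), Lemma~\ref{lem-estimator} applies with
\[
A_n=n^{(1+s)/2-\alpha},\qquad B_n=n^{s-\alpha}.
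\]
Its condition on $A_n$ holds because $\alpha>s$. For $\re r=1/2$,
\eqref{eq-dbar} also gives $|h(r_\delta)|\preceq(1+|r|)^3n^{1/2-\alpha}$.
Then \eqref{eq-psi} yields
\[
|\E[\psi_n(\tau_iW_i)]|\preceq n^{-\alpha},\qquad
\E[\psi_n^2(\tau_iW_i)]\le\E[\psi_n^2(W)]+\eps_n\sup\psi_n^2
\preceq n^{1-2\alpha}.
\]
The result follows from \eqref{eq-linear} and the Chebyshev inequality.

\emph{Part b).} Take $\varpi$ and $g$ from case a) of
Lemma~\ref{lem-dual}, with
$d=(\ell\varpi\sqrt n)^{-1}=\ell^{-C_1-1}n^{-\alpha}$. Then
$d\sum_j|\nu_j|\le\eps/\ell^2$. With \eqref{eq-q1}, define
\begin{equation}\label{eq-two}
p=\frac{f_{e^{-d}}+\frac\eps2q_1-d\sum_j\nu_jf_{r_j}}{1+\eps/2-d\bar\nu},
\qquad
p'=\frac{(1-d\bar\nu)f_1+\frac\eps2q_1}{1+\eps/2-d\bar\nu}.
\end{equation}
These are admissible densities for the nominal means $e^d$ and $1$,
respectively, and the difference of their numerators is $d(\dot f_d-g)$.
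Since $p'\ge\bar p/2$,
\[
n\int\frac{(p-p')^2}{p'}\le2nd^2\varpi^2\to0.
\]
The total variation distance between samples of size $n$ from $p$ and $p'$
thus tends to zero. They correspond to $\bbeta=(d,0,\ldots,0)^\top$ and
$\bbeta=\bzero$. Under one of them, any estimator has an error of at least
$d/2$ with probability at least $1/2-o(1)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prp-weak}]
The admissible values of $r=1/\tau$ contain an open interval
$I\subset(1/2,\infty)$. For $\psi\in L^2(f_1dw)$, the function
$r\mapsto\int\psi\,(f_r-f_1)$ is analytic on $\re r>1/2$. If it vanishes
on $I$, it vanishes identically, and differentiation at $r=1$ gives
$\int\psi\dot f_0=0$. Hence $\dot f_0$ belongs to the closed linear span
of $\{f_r-f_1:r\in I\}$ in $L^2(dw/f_1)$.

Given $\gamma\in(0,1)$, fix a finite sum $g=\sum_j\nu_j(f_{r_j}-f_1)$ with
$r_j\in I$ and $\int(\dot f_0-g)^2/f_1<\gamma^2$. Use \eqref{eq-two} with
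$d=2t/\sqrt n$ and $q_1=\sum_j|\nu_j|f_{r_j}/\sum_j|\nu_j|$. Both
densities are admissible for large $n$, because $I$ is open and
$d=o(\eps_n)$. As $p'\ge f_1/3$,
$n\int(p-p')^2/p'\le Ct^2\gamma^2$. The two-point argument gives the lower
bound $1/2-O(t\gamma)$, and $\gamma$ is arbitrary.
\end{proof}

\end{document}
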